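# Sample complexity of sparse regression with heavy-tailed features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random samples are needed to learn an $s$-sparse combination of $N$ features when each feature is only known to have a bounded $p$-th moment, for some $p>2$. For orthonormal features the worst-case answer is of order $s^{p/(p-2)}\log(eN/s)$. Our upper and lower bounds for exact recovery match up to a factor depending only on $p$, including their dependence on the moment bound, the conditioning and the failure probability. A Lasso whose columns are normalized in the empirical $L_p$ norm attains this sample size and then has the same error rate as for Gaussian features. The customary $L_2$ normalization can require $s^{1+p/(p-2)}$ samples. As an application, we improve polynomially the known sample bound for sparse eigenfunction expansions on a general compact manifold, and we show that the new exponents are optimal.

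## 1 Introduction

Sparsity makes it possible to fit a linear model with far fewer samples than features. Guarantees with a sample size nearly linear in the sparsity generally rest on one of two hypotheses. Either the features are bounded or have light tails, or every sparse *combination* of features is spread over a constant fraction of the domain. Orthogonal polynomials, eigenfunctions and features that respond jointly to rare events can violate both. Often all that is known is a moment bound for each feature separately. We ask what the sample complexity of sparse regression is under this hypothesis alone.

A short calculation suggests the answer. Suppose $\phi_1,\dots,\phi_N$ are orthonormal with respect to a probability measure $P$, and $\|\phi_a\|_{L_p}\le\mu$ for every $a$. If $f$ is an $s$-sparse combination with unit $L_2$ norm, then $\|f\|_{L_p}\le\mu\sqrt s$, and Hölder's inequality gives
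$$
1\le \mu^2s\,P(f\ne0)^{1-2/p}.
$$
Thus $f$ is nonzero on a set of probability at least $1/D$, where $D=(\mu^2s)^{p/(p-2)}$. For sinusoids on the circle, $p=\infty$ and $D\asymp s$, which is the reciprocal width of a Dirichlet kernel.

About $D$ samples therefore suffice to detect one given function. Regression must distinguish among all sparse functions, and a dimension count would multiply $D$ by $s\log(eN/s)$. For bounded features, a central result of compressed sensing says that this extra factor $s$ is unnecessary. For finite $p$ the corresponding statement about the design matrix is false: the matrix can nearly annihilate a sparse vector until $n$ is of order $sD$ (Proposition 1).

Our first contribution is to show that the factor $s$ is nevertheless unnecessary for learning. Recovering a fixed $s$-sparse vector with probability $1-\delta$ takes, in the worst case,
$$
n\asymp_p(\mu^2s)^{p/(p-2)}\log\frac{eN}{s\delta}
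$$
noiseless samples (Theorem 3). At this sample size, and at constant confidence, a weighted Lasso tolerates noise of level $\sigma$ with error
$$
\|\hat\beta-\beta^*\|_2^2\lesssim\frac{\sigma^2s\log(eN/s)}{n}
$$
(Theorem 2). The tails of the features thus determine when the usual rate begins, and they have no effect on the rate afterwards. To our knowledge, all earlier guarantees under coordinatewise moment bounds alone required either $n\gtrsim s^2$ or a sample size polynomial in $N$, however large the fixed exponent $p$.

Our second contribution concerns a compact manifold of dimension $d$. Theorem 4 shows that a combination of $s$ Laplacian eigenfunctions of frequency at most $\Omega$ can be learned from
$$
n\gtrsim\Omega^{(d-1)/2}s^{(d+1)/2}\log(eN/s)
$$
uniform samples. The previous bound for general manifolds was $\Omega^{d-1}s\log^4N$ [7].

Section 2 fixes the model and the estimator, and Section 3 reviews earlier work. Section 4 states the results, which are proved in the appendices. The main technical step is Theorem 1, a lower bound on the empirical norm whose remainder is measured in a data-dependent $\ell_1$ norm.

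## 2 Framework and notation

### 2.1 Sparse regression with random design

Let $\phi_1,\dots,\phi_N$ be real functions on a probability space $(\mathcal X,P)$, and write $f_h=\sum_ah_a\phi_a$ for $h\in\mathbb R^N$. Ordinary linear regression is the case of coordinate functions on $\mathbb R^N$. We observe
$$
Y_i=f_{\beta^*}(X_i)+\xi_i,\qquad i=1,\dots,n,
$$
where $\beta^*$ is fixed and the $X_i$ are i.i.d. with law $P$. Given the $X_i$, the noise variables are independent and satisfy $\mathbf Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $t$. The noiseless case is $\sigma=0$.

We write $Pg=\int g\,dP$ and $P_ng=\frac1n\sum_ig(X_i)$. The sparsity $s$ is an integer with $1\le s\le N$. The letter $C$ denotes a sufficiently large universal constant, which may differ between statements, and
$$
C_p=(Cp^2)^{p/(p-2)}.
$$

### 2.2 The Lasso with $L_p$ normalization

Given $p>2$ and $\mu\ge1$, define
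$$
w_a=\max\Big\{1,\ \mu^{-1}\big(P_n|\phi_a|^p\big)^{1/p}\Big\},\qquad \|h\|_w=\sum_aw_a|h_a|. \tag{1}
$$
Our estimator is any solution of the convex program
$$
\hat\beta\in\operatorname*{arg\,min}_\beta\ \frac1{2n}\sum_{i=1}^n\big(Y_i-f_\beta(X_i)\big)^2+\lambda\|\beta\|_w. \tag{2}
$$
When $\sigma=0$ we use instead the linear program
$$
\hat\beta\in\operatorname*{arg\,min}_\beta\ \|\beta\|_w\quad\text{subject to}\quad f_\beta(X_i)=Y_i\ \text{ for all }i. \tag{3}
$$

When $N$ is large, some features take extreme values at the sample points by chance, and such features can fit a few observations with tiny coefficients. The weights make them expensive. The features in the support of $\beta^*$ are fixed before sampling, so their weights are of constant size on average.

## 3 Related work

### 3.1 Bounded and preconditioned systems

For bounded orthonormal systems, $s\,\mathrm{polylog}(N)$ samples suffice [8, 21], and [22] extends this to correlated features. Multiscale arguments of Bourgain [5] and of Haviv and Regev [11] lead to the bound $s\log^2s\log N$; see [6] for bounded Riesz systems.

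Systems without a good uniform bound have been treated by changing the sampling measure [1, 7, 19], by weighting coefficients with the sup norms of the features [20], and, for Legendre polynomials, by using a common envelope [24]. These methods use pointwise information that a moment bound does not supply.

### 3.2 Small-ball conditions

Oliveira [15], van de Geer and Muro [26], and Lecué and Mendelson [13] allow heavy tails. They assume a moment equivalence or a small-ball estimate for linear combinations of the features, and their bounds are nearly linear in $s$ when the constants in that assumption are fixed. In our class the small-ball probability can be as low as $1/D$, and bounds of this type are then at least of order $sD$.

Empirical $L_2$ normalization of the columns appears in this literature, and Mendelson [14] showed that it does not ensure uniform exact recovery. Proposition 1 shows that in our class it is polynomially suboptimal even for a single fixed signal.

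### 3.3 Coordinatewise moments and truncation

A restricted eigenvalue bound follows if the covariance is estimated entrywise to accuracy $c/s$ [25]. Robust estimators do this from about $s^2\log N$ samples under fourth moments [2, 10], and [2] also treats $2<p<4$. Entrywise accuracy cannot beat $n^{-1/2}$, so this route stops at $s^2$ for every $p\ge4$.

One could instead clip the features and apply the bounded theory to the clipped design. This costs additional logarithms. It also introduces a bias that grows with the signal, since the responses come from the unclipped features. Program (2) has no such bias.

Our proof combines several known tools: symmetrization with a second sample [27], Maurey's empirical method [16], a decomposition by magnitude as in [5, 11], and the PAC-Bayesian change of measure [9]. The last was applied to sampled averages in [12] and to quadratic forms in [15]. The passage to error bounds follows the usual Lasso analysis [4], with the tuning level of [3].

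## 4 Main theoretical results

### 4.1 Sparse regression under moment bounds

Our only hypothesis on the tails concerns one feature at a time.

**Assumption 1.** For some $p\in(2,\infty)$ and $\mu\ge1$, every feature satisfies $\|\phi_a\|_{L_2}\le1$ and $\|\phi_a\|_{L_p}\le\mu$.

The features need not be centered, and they may depend on each other in any way.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\delta\in(0,1)$ and $L=\log\frac{eN}{s\delta}$. With probability at least $1-\delta$, every $h\in\mathbb R^N$ satisfies*
$$
P_nf_h^2\ \ge\ \frac14Pf_h^2-Cp^2\mu^2\Big(\frac Ln\Big)^{1-2/p}\max\big\{\|h\|_w^2,\ s\|h\|_2^2\big\}. \tag{4}
$$

For $s=1$ the maximum equals $\|h\|_w^2$. The inequality then has the form of the Gaussian bound in [17], with $(L/n)^{1-2/p}$ in place of $L/n$.

To estimate coefficients we also need a restricted eigenvalue condition on the population.

**Assumption 2.** For some $\kappa\in(0,1]$, we have $Pf_h^2\ge\kappa\|h\|_2^2$ whenever $\|h\|_1\le100\sqrt s\,\|h\|_2$.

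Orthonormal features satisfy this with $\kappa=1$. The quantity that governs the sample size is
$$
D=\Big(\frac{\mu^2s}{\kappa}\Big)^{p/(p-2)}.
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $n\ge C_pD\log(eN/s)$. Fix $\beta^*\in\mathbb R^N$, and let $S$ index its $s$ largest entries in absolute value. Let $\hat\beta$ solve (2) with $\lambda=6\sigma\sqrt{\log(eN/s)/n}$, or solve (3) if $\sigma=0$. With probability at least $0.9$,*
$$
\|\hat\beta-\beta^*\|_2\le\frac{C\sigma}{\kappa}\sqrt{\frac{s\log(eN/s)}n}+C\,\frac{\|\beta^*_{S^c}\|_1}{\sqrt s}.
$$

Neither $p$ nor $\mu$ appears in the error bound. For sparse $\beta^*$ and $\kappa=1$, it is the minimax rate for standard Gaussian features [18].

Since $C_p$ is explicit, the theorem also covers lighter tails. Take $\kappa$ constant and $p=2+2\log(es)$. For uniformly bounded features the weights equal one, and the sample size becomes $s\log^2(es)\log(eN/s)$, in line with [11]. For features with sub-Gaussian marginals it becomes $s\log^3(es)\log(eN/s)$.

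Next we show that the sample size is optimal. Let $n_*$ be the least $n$ with the following property: for every feature system satisfying Assumptions 1 and 2, some decoder recovers each fixed $s$-sparse $\beta^*$ from $n$ noiseless samples with probability at least $1-\delta$. The decoder may be randomized and may know $P$.

**Theorem 3.** *For all $p>2$, $\mu\ge4$, $\kappa\in(0,1]$, $1\le s\le N$ and $\delta\in(0,1/10]$,*
$$
\frac{4^{-p/(p-2)}}{6}\,D\log\frac{eN}{s\delta}\ \le\ n_*\ \le\ C_p\,D\log\frac{eN}{s\delta}.
$$
*The upper bound is attained by a decoder that does not know $P$ and solves $O\big((N/s)^2\log(1/\delta)\big)$ linear programs of the form (3).*

The signals in the lower bound can be scaled arbitrarily. The same bound therefore applies to estimation within any fixed $\ell_2$ error, with or without Gaussian noise.

The choice of weights matters.

**Proposition 1.** *Let $p>2$, $s\ge40$, $1\le n\le s^{1+p/(p-2)}/300$ and $N\ge s+2(4n)^p\log(100n)$. There are orthonormal features satisfying Assumption 1 with $\mu=4$, and a fixed $s$-sparse $\beta^*$, such that the following hold for noiseless data with probability at least $3/4$.*

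1. *$\beta^*$ is not a solution of (3) if the weights are replaced by $w_a=1$ or by $w_a=(P_n\phi_a^2)^{1/2}$.*
2. *Some $2s$-sparse $h$ has $\|h\|_2\ge1$ and $P_nf_h^2\le2/s$.*

Here $N$ can be polynomial in $s$, in which case the weights (1) succeed with $O_p(s^{p/(p-2)}\log s)$ samples. Part 2 shows that the ordinary empirical restricted eigenvalue condition can fail at that sample size. This is why Theorem 2 is stated for a fixed signal.

### 4.2 Sparse eigenfunction expansions on manifolds

Let $\mathcal M$ be a smooth compact Riemannian manifold without boundary, of dimension $d\ge2$, and let $P$ be its normalized volume. Fix a real orthonormal eigenbasis of $-\nabla^2$. Let $\phi_1,\dots,\phi_N$ be its members with eigenvalue at most $\Omega^2$, where $\Omega\ge1$, so that $N\asymp\Omega^d$. Sogge's theorem [23] states that
$$
\|\phi_a\|_{L_p}\le A_{\mathcal M}\,\Omega^{1/p}\qquad\text{for }p=\frac{2(d+1)}{d-1}, \tag{5}
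$$
where $A_{\mathcal M}\ge1$ depends only on $\mathcal M$. We use this $p$ and $\mu=A_{\mathcal M}\Omega^{1/p}$ in (1).

**Theorem 4.**

1. *There is a constant $C_{\mathcal M}$ such that, if $\beta^*$ is $s$-sparse and*
$$
n\ge C_{\mathcal M}\,\Omega^{(d-1)/2}s^{(d+1)/2}\log(eN/s),
$$
*then the estimator of Theorem 2 satisfies $\|f_{\hat\beta}-f_{\beta^*}\|_{L_2}\le C\sigma\sqrt{s\log(eN/s)/n}$ with probability at least $0.9$.*

2. *Let $\epsilon\in(0,1)$ and $k\ge1$. There is $s_0=s_0(d,\epsilon,k)$ such that, whenever $s_0\le s\le\Omega/2$, the round sphere $S^d$ has an eigenbasis with the following property. If the noise is $N(0,\sigma^2)$ with $\sigma>0$ and*
$$
n\le\Omega^{(d-1)/2}s^{(d+1)/2-\epsilon},
$$
*then every estimator has, for some $s$-sparse signal, $L_2$ error at least $s^k\sigma/\sqrt n$ with probability at least $1/3$.*

Burq, Dyatlov, Ward and Zworski [7, Corollary 2] used sup norms to obtain the sample size $\Omega^{d-1}s\log^4N$. Their guarantee holds simultaneously for all signals, while ours holds for each signal. Their bound is below $N$ only when $s\lesssim\Omega$, and throughout that range part 1 is smaller by the factor $(\Omega/s)^{(d-1)/2}$, apart from logarithms. Taking $s$ to be a power of $\Omega$ in part 2 shows that neither exponent in part 1 can be lowered in general.

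## A Proof of the empirical norm bound (Theorem 1)

We need two lemmas. In the first, the design is fixed and only the signs are random.

**Lemma 1.** *Let $Q$ be the uniform probability measure on $\{1,\dots,n\}$, and let $v_1,\dots,v_N\in\mathbb R^n$ satisfy $Q|v_a|^p\le1$. Let $\pi$ be a probability vector with $N$ positive entries, let $\Lambda\ge1$, and set*
$$
\mathcal F=\Big\{\sum_ab_av_a:\ \|b\|_1\le1,\ \sum_a\frac{b_a^2}{\pi_a}\le e^\Lambda\Big\}.
$$
*Let $\varepsilon$ be a vector of $n$ independent uniform signs. There is a universal constant $C_0$ such that, with probability at least $1-e^{-\Lambda}$, every $f\in\mathcal F$ satisfies*
$$
Q(\varepsilon f^2)\le\frac14Qf^2+C_0p^2(\Lambda/n)^{1-2/p}.
$$

**Lemma 2.** *If $f$ is fixed and $\|f\|_{L_p}\le\mu$, then $P_nf^2\ge\frac12Pf^2-3\mu^2n^{2/p-1}$ with probability at least $3/4$.*

*Proof of Theorem 1.* Put $\Delta=(L/n)^{1-2/p}$, and let $E$ be the event that (4) fails. On $E$ the violating vectors form a nonempty open set. Choose the first rational one in a fixed enumeration, and rescale it so that $\max\{\|h\|_w,\sqrt s\|h\|_2\}=1$. Then
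$$
P_nf_h^2<\tfrac14Pf_h^2-Cp^2\mu^2\Delta,\qquad\|h\|_1\le1,\qquad\|f_h\|_{L_p}\le\mu.
$$

Draw an independent sample $X_1',\dots,X_n'$, with empirical measure $P_n'$ and weights $w_a'$. Since $\mathbf Ew_a'\le\mathbf E(w_a')^p\le2$, Markov's inequality gives $\|h\|_{w'}\le8$ with conditional probability at least $3/4$. Combining this with Lemma 2 and $L\ge1$, we have
$$
\|h\|_{w'}\le8\quad\text{and}\quad P_n'f_h^2\ge\tfrac12Pf_h^2-3\mu^2\Delta
$$
with conditional probability at least $1/2$. In that case, provided $C\ge3$,
$$
(P_n'-P_n)f_h^2-\tfrac14(P_n'+P_n)f_h^2=\tfrac34P_n'f_h^2-\tfrac54P_nf_h^2>Cp^2\mu^2\Delta. \tag{6}
$$

Define the pooled weights
$$
\bar w_a=\max\Big\{1,\ \mu^{-1}\big((P_n+P_n')|\phi_a|^p\big)^{1/p}\Big\}\le w_a+w_a'.
$$
Let $\mathcal H=\{h:\|h\|_{\bar w}\le9,\ \|h\|_2^2\le1/s\}$, and let $E'$ be the event that (6) holds for some $h\in\mathcal H$. We have shown that $\mathbf P(E)\le2\mathbf P(E')$.

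Now exchange $X_i$ and $X_i'$ whenever $\varepsilon_i=-1$, for independent uniform signs $\varepsilon_i$. This preserves the law of the two samples. It also leaves $\bar w$, $\mathcal H$ and $P_n+P_n'$ unchanged. Hence $\mathbf P(E')$ is the probability that some $h\in\mathcal H$ satisfies
$$
\Big[\frac1n\sum_i\varepsilon_if_h(X_i')^2-\frac14P_n'f_h^2\Big]+\Big[\frac1n\sum_i(-\varepsilon_i)f_h(X_i)^2-\frac14P_nf_h^2\Big]>Cp^2\mu^2\Delta. \tag{7}
$$

Since $\mathbf E\bar w_a^2\le\mathbf E\bar w_a^p\le3$, the sum $U=\sum_a\bar w_a^2$ is at most $12N/\delta$ except with probability $\delta/4$. Condition on two samples for which this holds, and set
$$
v_a=\frac{\phi_a}{\mu\bar w_a},\qquad\pi_a=\frac{\bar w_a^2}U,\qquad b_a=\frac{\bar w_ah_a}9.
$$
Each $v_a$ has empirical $L_p$ norm at most one on either sample. For $h\in\mathcal H$ we have $f_h=9\mu\sum_ab_av_a$ and $\|b\|_1\le1$, and
$$
\sum_a\frac{b_a^2}{\pi_a}=\frac{U\|h\|_2^2}{81}\le\frac N{s\delta}\le e^L.
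$$

Apply Lemma 1 to each sample with $\Lambda=4L$. Except with probability $2e^{-4L}\le\delta/4$, each bracket in (7) is at most $324C_0p^2\mu^2\Delta$ for all $h\in\mathcal H$. For $C\ge648C_0$ we obtain $\mathbf P(E')\le\delta/2$, and so $\mathbf P(E)\le\delta$. ∎

### A.1 Proofs of the lemmas

*Proof of Lemma 1.* Set
$$
\eta=\frac1{200},\qquad\tau=(n/\Lambda)^{1/p},\qquad\Delta=\tau^{2-p}=\frac{\Lambda\tau^2}n=(\Lambda/n)^{1-2/p}.
$$

**Decomposition by magnitude.** For $j\ge0$ let $\gamma_j=2^{-j}\tau$ and
$$
\psi_j(t)=\min\{t^2,\gamma_j^2\}-\min\{t^2,\gamma_{j+1}^2\}.
$$
The function $\psi_j$ takes values in $[0,\gamma_j^2]$, is $2\gamma_j$-Lipschitz, and vanishes for $|t|\le\gamma_j/2$. Also $\sum_j\psi_j(t)=\min\{t^2,\tau^2\}$. Every $f\in\mathcal F$ has $Q|f|^p\le1$, so $Q(f^2-\tau^2)_+\le\tau^{2-p}$. Hence
$$
Q(\varepsilon f^2)\le\Delta+\sum_jQ\big(\varepsilon\psi_j(f)\big). \tag{8}
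$$

**Approximation at each scale.** Given $f=\sum_ab_av_a\in\mathcal F$, let $Z$ equal $\operatorname{sign}(b_a)v_a$ with probability $|b_a|$, and $0$ with the remaining probability. Write $\mathbf E_b$ for expectation over independent copies of $Z$. Then $\mathbf E_bZ=f$ and $\mathbf E_bQ|Z|^p\le1$. Let $g_j$ be the average of
$$
M_j=\big\lceil4p\,\eta^{-2}\,4^{j(1-1/p)}\big\rceil
$$
copies of $Z$. Symmetrization, Khintchine's inequality and Jensen's inequality, applied in each coordinate, give
$$
\mathbf E_bQ|g_j-f|^p\le\Big(\frac{2\sqrt p}{M_j}\Big)^p\,\mathbf E_bQ\Big(\sum_{k\le M_j}Z_k^2\Big)^{p/2}\le\Big(\frac{4p}{M_j}\Big)^{p/2}.
$$
By Markov's inequality,
$$
\mathbf E_bQ\big(|g_j-f|>\eta\gamma_j\big)\le\Big(\frac{4p}{M_j\eta^2\gamma_j^2}\Big)^{p/2}\le2^j\tau^{-p}.
$$

The properties of $\psi_j$ give the pointwise bound
$$
|\psi_j(f)-\psi_j(g_j)|\le2\eta\gamma_j^2\,\mathbf 1\{|f|>\gamma_j/4\}+\gamma_j^2\,\mathbf 1\{|g_j-f|>\eta\gamma_j\}.
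$$
We have $\sum_{j:\gamma_j<4|f|}\gamma_j^2\le\frac{64}3f^2$ and $\sum_j\gamma_j^22^j\tau^{-p}=2\Delta$. Therefore
$$
R:=\sum_j\mathbf E_bQ|\psi_j(f)-\psi_j(g_j)|\le43\eta\,Qf^2+2\Delta. \tag{9}
$$

**Concentration at each scale.** Label the possible values of $Z$ by $0$ and $(\pm,a)$, and let $\nu_b$ be the law of the label. Let $\nu_0$ give mass $1/2$ to $0$ and mass $\pi_a/4$ to each of $(+,a)$ and $(-,a)$. By Jensen's inequality,
$$
\mathrm{KL}(\nu_b\|\nu_0)\le\log\sum_z\frac{\nu_b(z)^2}{\nu_0(z)}\le\log(2+4e^\Lambda)\le3\Lambda.
$$

For $g\in\mathbb R^n$ put $G_j(g)=Q(\varepsilon\psi_j(g))-\eta Q\psi_j(g)$, and let $t_j=2\eta n/\gamma_j^2$. Since $\psi_j^2\le\gamma_j^2\psi_j$,
$$
\mathbf E_\varepsilon e^{t_jG_j(g)}\le\exp\Big(\frac{t_j^2}{2n}Q\psi_j(g)^2-t_j\eta\,Q\psi_j(g)\Big)\le1.
$$
Let $W_j$ be the mean of $e^{t_jG_j(g)}$ when $g$ is the average of $M_j$ vectors with independent labels drawn from $\nu_0$. This variable does not depend on $b$, and $\mathbf E_\varepsilon W_j\le1$. With probability at least $1-e^{-\Lambda}$, we therefore have $W_j\le2^{j+1}e^\Lambda$ for all $j$.

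On that event we apply the inequality $\mathbf E_\nu F\le\mathrm{KL}(\nu\|\nu')+\log\mathbf E_{\nu'}e^F$ to the $M_j$-fold products of $\nu_b$ and $\nu_0$. Since $M_j\ge j+1$, it gives, for all admissible $b$ and all $j$,
$$
\mathbf E_bG_j(g_j)\le\frac{3\Lambda M_j+\Lambda+j+1}{t_j}\le\frac{5\Lambda M_j\gamma_j^2}{2\eta n}\le13p\,\eta^{-3}\,4^{-j/p}\Delta.
$$
The right side is summable because $p$ is finite. Indeed $1-4^{-x}\ge x$ on $[0,1/2]$, so $\sum_j4^{-j/p}\le p$, and
$$
\sum_j\mathbf E_bG_j(g_j)\le13p^2\eta^{-3}\Delta. \tag{10}
$$

Finally, $\sum_j\mathbf E_bQ\psi_j(g_j)\le Qf^2+R$. Together with (8) and (10), this yields
$$
Q(\varepsilon f^2)\le\Delta+(1+\eta)R+\eta\,Qf^2+13p^2\eta^{-3}\Delta.
$$
Substituting (9) finishes the proof, since $43\eta(1+\eta)+\eta<1/4$. ∎

*Proof of Lemma 2.* Let $T=\mu^2n^{2/p}$ and $G=\min\{f^2,T\}$. Then $PG\ge Pf^2-\mu^pT^{1-p/2}=Pf^2-T/n$, and $\operatorname{Var}(P_nG)\le(T/n)Pf^2$. By Chebyshev's inequality, with probability at least $3/4$,
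$$
P_nf^2\ge P_nG\ge Pf^2-\frac Tn-2\sqrt{\frac Tn\,Pf^2}\ge\frac12Pf^2-\frac{3T}n.\qquad∎
$$

## B Proof of the regression bound (Theorem 2)

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $n\ge C_pD\log\frac{eN}{s\delta}$. With probability at least $1-\delta$,*
$$
P_nf_h^2\ge\frac\kappa8\|h\|_2^2\quad\text{whenever}\quad\|h\|_w\le100\sqrt s\,\|h\|_2. \tag{11}
$$

*Proof.* Since $\|h\|_1\le\|h\|_w$, Assumption 2 applies to these vectors. The remainder in (4) is at most $10^4Cp^2\mu^2s(L/n)^{1-2/p}\|h\|_2^2$, which is at most $\kappa\|h\|_2^2/8$ for the stated $n$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 2, with probability at least $0.99$, we have $P_n\phi_a^2\le4w_a^2$ for all $a$.*

*Proof.* Let $T=\mu^{2p/(p-2)}$, so that $n/T\ge Cs\log(eN/s)\ge C\log(eN)$. By the Chernoff bound, $P_n\min\{\phi_a^2,T\}\le2$ for all $a$, except with probability $Ne^{-n/(3T)}\le0.01$. On this event $P_n(\phi_a^2>T)\le2/T$. Hölder's inequality then gives
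$$
P_n\phi_a^2\le2+\mu^2w_a^2\,(2/T)^{1-2/p}\le4w_a^2.\qquad∎
$$

*Proof of Theorem 2.* Apply Lemma 3 with $\delta=0.01$, and let $E_1$ be the event of Lemma 4. We have $\mathbf Ew_a\le\mathbf Ew_a^2\le\mathbf Ew_a^p\le2$. By Markov's inequality, except with probability $0.04$,
$$
\sum_{a\in S}w_a^2\le100s\qquad\text{and}\qquad t:=\|\beta^*_{S^c}\|_w\le100\|\beta^*_{S^c}\|_1. \tag{12}
$$
Put $h=\hat\beta-\beta^*$. By (12) and Cauchy–Schwarz, $\|h_S\|_w\le10\sqrt s\|h\|_2$. Therefore
$$
\|\beta^*\|_w-\|\hat\beta\|_w\le2\|h_S\|_w-\|h\|_w+2t\le20\sqrt s\|h\|_2-\|h\|_w+2t. \tag{13}
$$

Suppose first that $\sigma=0$. If $\sqrt s\|h\|_2\le t$, the result follows from (12). Otherwise $h\neq0$, and since the left side of (13) is nonnegative, $\|h\|_w\le22\sqrt s\|h\|_2$. But $P_nf_h^2=0$, which contradicts (11).

Now suppose $\sigma>0$. Let $z_a=\frac1n\sum_i\xi_i\phi_a(X_i)$ and $r_a=(|z_a|-\lambda w_a/2)_+$. Given a design in $E_1$, the variable $z_a$ is sub-Gaussian with variance proxy $V_a=4\sigma^2w_a^2/n$. Hence
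$$
\mathbf E[r_a^2\mid X]\le\int_0^\infty4x\exp\Big(-\frac{\lambda^2w_a^2/4+x^2}{2V_a}\Big)dx=4V_a\,e^{-n\lambda^2/(32\sigma^2)}\le\frac{4V_as}{eN}.
$$
Summing over $a$ gives $\mathbf E[\|r\|_2^2\mathbf 1_{E_1}]\le12\sigma^2s/n\le\lambda^2s/3$. Outside a further event of probability $1/48$, we thus have $\|r\|_2\le4\lambda\sqrt s$. The total excluded probability is less than $0.1$.

Optimality in (2) gives
$$
\tfrac12P_nf_h^2\le\langle z,h\rangle+\lambda\big(\|\beta^*\|_w-\|\hat\beta\|_w\big).
$$
Also $\langle z,h\rangle\le\frac\lambda2\|h\|_w+\|r\|_2\|h\|_2$. With (13), we obtain
$$
P_nf_h^2+\lambda\|h\|_w\le48\lambda\sqrt s\|h\|_2+4\lambda t.
$$
If $\sqrt s\|h\|_2\le t$, we are again done. Otherwise the right side is at most $52\lambda\sqrt s\|h\|_2$. Then (11) applies to $h$, and it gives $\|h\|_2\le416\lambda\sqrt s/\kappa$. ∎

## C Proof of the sample complexity results (Theorem 3 and Proposition 1)

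### C.1 The upper bound in Theorem 3

Let $b=\lceil\log(eN/s)\rceil$ and $m=\lceil5C_pD\rceil$, with $C_p$ from Lemma 3. A *trial* draws $2b$ batches of $m$ samples. For each of the at most $4^b$ choices of $b$ batches, it solves (3) on their union, with weights computed from that union. It adds the solution to a list if the solution is $s$-sparse.

Let $S$ be the support of $\beta^*$. Call a batch *good* if the average of $\sum_{a\in S}|\phi_a|^p$ over the batch is at most $99s\mu^p$. Batches are bad independently, each with probability at most $1/99$. So at least $b$ of them are good, except with probability $(4/99)^b$. On a union of $b$ good batches,
$$
\sum_{a\in S}w_a^2\le\sum_{a\in S}w_a^p\le100s.
$$

By Lemma 3 with failure probability $e^{-4b}$, property (11) holds on all the unions, except with probability $4^be^{-4b}$. When both events occur, the noiseless argument of Appendix B, with $t=0$, shows that $\beta^*$ enters the list. A trial therefore fails with probability at most $(4/99)^b+(4e^{-4})^b\le e^{-b}$.

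Run $J=\lceil\log(2/\delta)/b\rceil$ independent trials. The list has at most $J4^b$ entries, and it contains $\beta^*$ with probability at least $1-\delta/2$.

If $\beta\ne\beta^*$ is on the list, then $h=\beta-\beta^*$ is $2s$-sparse. Assumption 2 and Hölder's inequality give
$$
\kappa\|h\|_2^2\le Pf_h^2\le2s\mu^2\|h\|_2^2\,P(f_h\ne0)^{1-2/p}.
$$
Thus $P(f_h\ne0)\ge2^{-p/(p-2)}/D$. Draw $\lceil2^{p/(p-2)}D\log(2J4^b/\delta)\rceil$ fresh samples, and output an entry of the list that fits them exactly. With probability at least $1-\delta/2$, no wrong entry does.

The total number of samples is at most a universal multiple of $C_pD\log\frac{eN}{s\delta}$. The number of linear programs is at most $J4^b=O((N/s)^2\log(1/\delta))$. ∎

### C.2 The lower bound in Theorem 3

Let $B=\lfloor N/s\rfloor$, let $u=s^{-1/2}(1,\dots,1)\in\mathbb R^s$, and set
$$
q=\Big(\frac{4\kappa}{\mu^2s}\Big)^{p/(p-2)}=\frac{4^{p/(p-2)}}D\le\frac14.
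$$
A sample point consists of independent variables: one Bernoulli($q$) variable $\theta$, uniform signs $\varepsilon_1,\dots,\varepsilon_B$, and uniform vectors $\rho_1,\dots,\rho_B\in\{\pm1\}^s$. The $k$-th block of $s$ features is
$$
(I-uu^\top)\rho_k+\sqrt{\kappa/q}\;\theta\,\varepsilon_k\,u. \tag{14}
$$
The remaining $N-Bs$ features are further independent signs.

Distinct blocks are uncorrelated, and each has covariance $I-(1-\kappa)uu^\top$. Hence Assumption 2 holds and $\|\phi_a\|_{L_2}\le1$. Moreover,
$$
\|\phi_a\|_{L_p}\le2+\sqrt{\kappa/s}\;q^{1/p-1/2}=2+\mu/2\le\mu.
$$

Choose $\beta^*$ uniformly among the $2B$ vectors that equal $\pm u$ on one block $k$ and vanish elsewhere. The response is $\pm\sqrt{\kappa/q}\,\theta\varepsilon_k$. Let $K$ be the number of samples with $\theta=1$. Given the design, the vector of responses takes at most $2^K$ values. Any decoder therefore succeeds with average probability at most $\mathbf E\min\{1,2^K/(2B)\}$.

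Suppose this is at least $1-\delta$. First, $e^{nq}\ge\mathbf E2^K\ge1.8B$. Since $N/s\le2B$, this gives $nq\ge\frac13\log(eN/s)$. Second,
$$
\delta\ge\tfrac12\mathbf P(K=0)\ge\tfrac12e^{-2nq},
$$
which gives $nq\ge\frac13\log(1/\delta)$ for $\delta\le1/10$. Averaging the two bounds yields $nq\ge\frac16\log\frac{eN}{s\delta}$. ∎

### C.3 Proof of Proposition 1

Take a single block (14) with $\kappa=1$ and $\mu=4$. Then $q=(4s)^{-p/(p-2)}\le1/(4s)$ and $nq\le s/1200$. Let $\beta^*$ equal $u$ on this block and vanish elsewhere.

Put $A=4n$. The other $N-s$ features are symmetric and independent of each other and of the block. Each has magnitude $A$ with probability $A^{-p}$, and otherwise has magnitude $\sqrt{(1-A^{2-p})/(1-A^{-p})}\le1$. The whole system is orthonormal and satisfies Assumption 1.

We use three events.

- For each $i$, some feature $a(i)$ outside the block has magnitude $A$ at $X_i$ and at no other sample. A given feature does this with probability at least $A^{-p}/2$, so the event has probability at least $0.99$.
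- We have $\sum_i|Y_i|\le10n\sqrt q$. By Markov's inequality this has probability at least $0.9$.
- We have $\sum_{a\le s}P_n|\phi_a|\ge s/2$. To see this, let $\bar\rho$ be the mean of the entries of $\rho_1$. When $\theta=0$, we have $\sum_{a\le s}|\phi_a|=s(1-\bar\rho^2)$. So it suffices that $P_n(\theta+\bar\rho^2)\le1/2$. This fails with probability at most $2(q+1/s)\le0.1$.

Assume that all three occur, which has probability greater than $3/4$.

The matrix $M_{ik}=\phi_{a(k)}(X_i)$ has diagonal entries $\pm4n$ and other entries in $[-1,1]$. Hence $\|Mz\|_1\ge3n\|z\|_1$ for all $z$. The coefficients $z=M^{-1}Y$ on the features $a(1),\dots,a(n)$ interpolate the data, and
$$
\|z\|_1\le\tfrac{10}3\sqrt q<\sqrt s=\|\beta^*\|_1.
$$
These features have empirical $L_2$ norm at most $5\sqrt n$. With $L_2$ weights, the norm of $z$ is therefore at most $17\sqrt{nq}<\sqrt s/2$. The norm of $\beta^*$ is at least $\sqrt s/2$ by the third event. This proves part 1.

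For part 2, let $z'$ have coefficient $Y_i/M_{ii}$ on feature $a(i)$, and put $h=\beta^*-z'$. The vector $z'$ has $\sqrt q\sum_i|Y_i|\le10nq\le s$ nonzero entries. Thus $h$ is $2s$-sparse and $\|h\|_2\ge1$. At every sample, $|f_h(X_i)|\le\|z'\|_1\le\frac52\sqrt q$, so $P_nf_h^2\le2/s$. ∎

## D Proof of the manifold results (Theorem 4)

*Proof of part 1.* For the exponent in (5), we have $p/(p-2)=(d+1)/2$ and $2/p=(d-1)/(d+1)$. With $\kappa=1$,
$$
D=A_{\mathcal M}^{d+1}\,\Omega^{(d-1)/2}s^{(d+1)/2}.
$$
The claim follows from Theorem 2 and orthonormality. ∎

*Proof of part 2.* We use the classical construction of a wave packet along a geodesic segment. Parametrize $S^d$ by
$$
\big(\sqrt{1-|z|^2}\cos t,\ \sqrt{1-|z|^2}\sin t,\ z\big),\qquad z\in\mathbb R^{d-1},\ |z|<1.
$$
The volume element is $dt\,dz$, and
$$
\nabla^2=(1-|z|^2)^{-1}\partial_t^2+\sum_{i,j}\partial_{z_i}(\delta_{ij}-z_iz_j)\partial_{z_j}.
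$$

Let $\ell=\lfloor\Omega/2\rfloor$ and $r=s^{1-\epsilon/(d+1)}$, so that $1\le r\le\ell$. Fix a nonzero smooth function $\chi$ supported in the ball of radius $1/2$ in $\mathbb R^d$, and put
$$
g_0(t,z)=e^{i\ell t}\chi\big(rt,\sqrt{\ell r}\,z\big).
$$
In the variables $x=rt$ and $y=\sqrt{\ell r}\,z$, the operator $(\ell r)^{-1}e^{-i\ell t}(\nabla^2+\ell^2)e^{i\ell t}$ equals
$$
\frac{-|y|^2/r^2+2i\partial_x+(r/\ell)\partial_x^2}{1-|y|^2/(\ell r)}+\sum_{i,j}\partial_{y_i}\Big(\delta_{ij}-\frac{y_iy_j}{\ell r}\Big)\partial_{y_j}.
$$
On the support of $\chi$, its coefficients and all their derivatives are bounded uniformly in $\ell$ and $r$. Let $g$ be whichever of the real and imaginary parts of $g_0$ has the larger norm, scaled so that $\|g\|_{L_2}=1$. For every integer $m\ge1$, it follows that
$$
\|(\nabla^2+\ell^2)^mg\|_{L_2}\le C_{m,d}(\ell r)^m. \tag{15}
$$

The distinct frequencies of the sphere are $\nu_j=\sqrt{j(j+d-1)}$, and consecutive ones differ by at least one. So at most $s$ of them satisfy $|\nu_j-\ell|<s/2$, and these are all at most $\Omega$. Let $f$ be the projection of $g$ onto the corresponding eigenspaces. In each of these eigenspaces, choose an orthonormal basis containing the normalized component of $f$, if that component is nonzero. Then $f$ is $s$-sparse in the resulting eigenbasis.

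All other frequencies satisfy $|\nu_j^2-\ell^2|\ge\ell s/2$. By (15),
$$
\|f-g\|_{L_2}\le C_{m,d}(2r/s)^m\le s^{-k}/20,
$$
where we first fix $m>k(d+1)/\epsilon$ and then take $s_0$ large.

The support of $g$ has probability at most $C_d\,\ell^{-(d-1)/2}r^{-(d+1)/2}$. For the stated $n$, some sample falls in it with probability at most $C_d'\,s^{-\epsilon/2}$, which is at most $0.1$ for large $s_0$. If no sample falls there, then $f(X_i)=(f-g)(X_i)$ for every $i$.

Compare the signals $0$ and $Rf$, where $R=4s^k\sigma/\sqrt n$. The total variation distance between $N(0,\sigma^2I)$ and $N(v,\sigma^2I)$ is at most $\|v\|_2/(2\sigma)$. The distance between the two laws of the data is therefore at most
$$
0.1+\frac{R\sqrt n\,\|f-g\|_{L_2}}{2\sigma}\le0.2.
$$
The two signals are more than $2s^k\sigma/\sqrt n$ apart in $L_2$. Under one of them, any estimator has error at least $s^k\sigma/\sqrt n$ with probability at least $0.4$. ∎
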